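# On the Number of Real Zeroes in Clusters: Case of Large Embedding Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** A real zero of multiplicity $m$ and embedding dimension one can be split into $m$ real zeroes. It can also be split so that at most one zero stays real. We show that both properties fail by wide margins in large embedding dimension. First, in one fixed and very large dimension, we construct square polynomial systems with zeroes of arbitrarily high multiplicity whose small smooth perturbations have a uniformly bounded number of real zeroes nearby. The same bound holds for a zero of infinite multiplicity. Second, in every large even dimension $n$, we construct a zero of topological index $0$ and multiplicity $m=7\cdot2^{n-1}$ such that every sufficiently small smooth perturbation with simple zeroes has at least $cm/\sqrt{\log m}$ real zeroes, where $c>0$ is an absolute constant.

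**Contents**

- Introduction
- 1\. Perturbations of Lower Weight
- 2\. A Binomial System
- 3\. Reduction to One Variable
- 4\. Zeroes of Index Zero
- References

## Introduction

Giusti, Lecerf, Salvy and Yakoubsohn [11] locate and approximate clusters of embedding dimension one by reducing them to a function of one variable. They leave higher embedding dimensions as a challenge. For real equations, their reduction also shows that the complex count is the sharp upper bound for the number of real zeroes born from a multiple zero, and that the topological degree is the sharp lower bound. This article asks what these two invariants say about real zeroes when no such reduction exists.

**Preliminaries.** We first define the quantities to be compared.

*First Definitions and Conventions.* Let $f$ be a real analytic map from a neighborhood of $0\in\mathbb R^n$ to $\mathbb R^n$, with $f(0)=0$. The zero is *isolated* if it is isolated in $\mathbb C^n$. Its *multiplicity* $m(f)$ is then the dimension of the local algebra, and its *index* $\operatorname{ind}(f)$ is the degree of $f/\|f\|$ on a small real sphere. Its *embedding dimension* is the corank of $Df(0)$. A zero is *simple* if the Jacobian matrix is invertible there.

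*Real Zeroes of a Cluster.* Let $B$ be a closed real ball centered at $0$ in which $f$ has no other zero. Let $F$ tend to $f$ in $C^\infty(B)$, through real maps whose zeroes in $B$ are all simple. We set
$$r^+(f):=\limsup_{F\to f}\#F^{-1}(0),\qquad r^-(f):=\liminf_{F\to f}\#F^{-1}(0).$$
A cutoff function shows that these numbers do not depend on $B$. They are the best bounds on the number of simple real zeroes that a location criterion can certify, if it is to be stable under perturbation of the data. Classically,
$$|\operatorname{ind}(f)|\le r^-(f)\le r^+(f)\le m(f). \tag{1}$$

*Example 1.* In embedding dimension one, the implicit function theorem reduces $f$ to $(x_1,\dots,x_{n-1},y^m)$. Both outer inequalities in (1) are equalities.

*Example 2.* The map $(x^2+y^2,\operatorname{Re}(x+\imath y)^k)$ has multiplicity $2k$ and index $0$. Its multiplicity is carried by two non-real lines. Subtracting $\varepsilon>0$ from the first equation joins these lines into a circle and produces $2k$ real zeroes. Adding $\varepsilon$ leaves none. Again both bounds are attained.

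**Our Contributions.** The first result says that, even in a fixed dimension, $r^+$ need not grow with the multiplicity.

**Theorem A.** *There exist integers $n,R,k$, a number $\varepsilon>0$ and a real polynomial map $Q:\mathbb R^n\to\mathbb R^n$ with the following properties.*

*a. The origin is the only real zero of $Q$, and it lies on a curve of complex zeroes.*

*b. Every $C^k$ map $F:[-1,1]^n\to\mathbb R^n$ with $\|F-Q\|_{C^k}<\varepsilon$ has at most $R$ zeroes.*

*c. There are real polynomial maps $f_j:\mathbb R^n\to\mathbb R^n$, each with an isolated zero at the origin, such that $m(f_j)\to\infty$ and $r^+(f_j)\le R$.*

The second result says that $r^-$ can be almost as large as the multiplicity while the index vanishes.

**Theorem B.** *There is a constant $c>0$ such that, for every sufficiently large even $n$, some real polynomial map $f:\mathbb R^n\to\mathbb R^n$ has an isolated zero at the origin with*
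$$m(f)=7\cdot 2^{n-1},\qquad \operatorname{ind}(f)=0,\qquad r^-(f)\ge c\,\frac{m(f)}{\sqrt{\log m(f)}}.$$

For Theorem A we must prevent the mechanism of Example 2. Section 1 reduces this to a rigidity property: no nontrivial real perturbation of lower weight may keep a curve of complex zeroes. Section 2 constructs a binomial system whose complex zeroes form monomial curves. Section 3 proves its rigidity. The origin has embedding dimension $n$, but the equations have embedding dimension one at infinity along each curve, and the obstruction appears there. Section 4 proves Theorem B by an independent counting argument.

Both constructions are probabilistic. The dimension in Theorem A is enormous, and we do not know the least possible one. We do not know whether the factor $\sqrt{\log m}$ is needed in Theorem B.

**Related Work.**

*Cluster Location.* Criteria in the style of $\alpha$-theory treat double zeroes [9] and embedding dimension one [11, 13]. Inflation [4] covers some zeroes of higher corank, and multiplicity operators [1] bound the number of zeroes in general. All of these count complex zeroes. The index is the signature of a quadratic form on the local algebra [10].

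*Real Splittings.* The closest positive results are those of Briançon and Galligo [3] and of Damon and Galligo [8]. They give $r^+=m$ in embedding dimension at most two. For overdetermined systems, Iarrobino's non-smoothable algebras [15] obstruct splitting already over $\mathbb C$. That obstruction is absent for square systems, whose isolated zeroes always split into $m$ simple complex ones. For critical points of functions of two variables, totally real splittings exist: see [17, 21], which complete work of A'Campo and Gusein-Zade. We do not treat the problem for gradient maps.

*Removing Zeroes.* Teissier's problem on deformations without critical points is studied in two variables in [12]. Vassiliev [23, Problem 6B] asks whether the topological lower bounds for the number of real critical points are sharp. Theorem B concerns the analogue for maps. It implies a negative answer to the smooth, analytic and polynomial cases of [6, Question 4.3], but its point is the size of the gap.

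*Techniques.* The study of deformations of lower weight through their behavior at infinity goes back to Pinkham [20]. Non-smoothable curve singularities appear in [19, 20]. Our equations are toppling binomials of a directed graph, in the sense of [7], with signs. Section 4 compares a count of semialgebraic cells with a random choice of signs, as in Warren [24].

## 1. Perturbations of Lower Weight

In this section the variables $x_j$ have positive rational weights $a_j$, and $Q=(Q_1,\dots,Q_n)$ is a real polynomial map with $Q_i$ homogeneous of weight $D_i>0$. We write $\operatorname{wt}(u)$ for the weight of a monomial $u$.

A *term* is a pair $(i,u)$, where $u$ is a monomial with $\operatorname{wt}(u)<D_i$. We identify it with the map whose $i$th component is $u$ and whose other components vanish. Its *row* is $i$ and its *deficit* is $D_i-\operatorname{wt}(u)$. Let $\mathcal V$ be the real span of the terms.

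Two kinds of *elementary operations*, each depending on a real parameter $\theta$, preserve the number of zeroes of a map $F$:

- the substitution $x_j\mapsto x_j+\theta u$, where $\operatorname{wt}(u)<a_j$;
- the replacement of $F_i$ by $F_i+\theta uF_l$, where $\operatorname{wt}(u)+D_l<D_i$.

Let $\mathcal T\subseteq\mathcal V$ be spanned by their derivatives at $\theta=0$ when they are applied to $Q$. These derivatives are the maps $u\,\partial Q/\partial x_j$ and the maps with single component $uQ_l$ in row $i$.

**Proposition 1.1.** *Assume that the origin is the only real zero of $Q$. Let $\mathcal N\subseteq\mathcal V$ be a subspace spanned by terms, with $\mathcal V=\mathcal T+\mathcal N$. Assume that $Q+P$ has finitely many complex zeroes for every nonzero $P\in\mathcal N$. Then there is an integer $R$ such that every map close enough to $Q$ in $C^{nR}([-1,1]^n)$ has at most $R$ zeroes.*

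*Proof.* Let $\Delta$ bound the degrees of the monomials of weight at most $\max D_i$, and let $R:=\Delta^n$. Suppose that $F_\nu\to Q$ in $C^{nR}$ and that each $F_\nu$ has $R+1$ marked distinct zeroes. These zeroes tend to $0$.

Interpolate $F_\nu-Q$ in each variable at the $R+1$ coordinates of the marked zeroes, using Hermite interpolation at repeated nodes. The divided differences involved are bounded by the $C^{nR}$ norm. So we may assume that the $F_\nu$ are polynomial maps of bounded degree.

Write $F^-\in\mathcal V$ for the part of $F$ made of terms. Let $\Theta_\theta$ be the composition of all the elementary operations, with independent parameters. The map $\theta\mapsto(\Theta_\theta Q)^-\bmod\mathcal N$ vanishes at $0$ and is a submersion there. By the implicit function theorem, there are $\theta_\nu\to0$ with $(\Theta_{\theta_\nu}F_\nu)^-\in\mathcal N$. So we may also assume that $F_\nu^-\in\mathcal N$.

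Let $\eta_\nu$ be the largest of the following numbers:

- $|\gamma|^{1/\delta}$, where $\gamma$ is the coefficient in $F_\nu$ of a term of deficit $\delta$;
- $|x_j|^{1/a_j}$, where $x$ is a marked zero.

Then $\eta_\nu>0$ and $\eta_\nu\to0$. Define
$$G_{\nu,i}(x):=\eta_\nu^{-D_i}F_{\nu,i}(\eta_\nu^{a_1}x_1,\dots,\eta_\nu^{a_n}x_n).$$
Along a subsequence, $G_\nu\to Q+P$ with $P\in\mathcal N$, and the rescaled marked zeroes converge in $[-1,1]^n$.

If $P=0$, one of their limits has a coordinate of modulus $1$. It is then a nonzero real zero of $Q$, which is excluded. Hence $P\ne0$. By hypothesis and Bézout's theorem, $Q+P$ has at most $R$ complex zeroes, counted with multiplicity. By Rouché's theorem, $G_\nu$ has at most $R$ zeroes in a large complex ball when $\nu$ is large. This is a contradiction. ∎

## 2. A Binomial System

Let $d:=10^6+1$ and $e:=3d$. Let $s$ be a sufficiently large integer, and put $s_0:=s$ and $s_1:=s+1$. Let $p$ be a prime in $[s^4,2s^4]$.

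### 2.1. Construction

Variables and equations are both indexed by the triples
$$i=(\tau,g,k),\qquad \tau\in\{0,1\},\quad g\in\mathbb Z/p,\quad 0\le k\le s_\tau.$$
Thus $n=p(2s+3)$. We call $\tau$ the *type* of $i$, the pair $(\tau,g)$ its *chain*, and $k$ its *level*. An index or variable is *light* if its level is $0$, and *heavy* otherwise. Put $e_i:=e$ for light $i$ and $e_i:=3$ for heavy $i$.

Choose pairwise disjoint sets $O_{\tau,k}\subseteq(\mathbb Z/p)\setminus\{0,1\}$, of size $2d-1$ for $k<s_\tau$ and of size $3d-1$ for $k=s_\tau$. We require that the nonzero differences of elements of their union be all distinct. The union has $O(s)$ elements, so a greedy choice works.

Choose also *bits* $\epsilon_{\tau,g,k}\in\{0,1\}$ for $k<s_\tau$, equal to $0$ unless $s/2\le k<s$. They will be fixed in Lemma 2.3.

To $i=(\tau,g,k)$ we attach a set $Z_i$ of light indices. It consists of the indices $(1-\tau,g+o,0)$ for $o\in O_{\tau,k}$, together with:

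- for $k<s_\tau$, the index $(1-\tau,g,0)$ if $\epsilon_{\tau,g,k}=0$, and the index $(1-\tau,g+1,0)$ if $\epsilon_{\tau,g+1,k}=1$;
- for $k=s_\tau$, the index $(\tau,g,0)$.

So switching a bit moves one light index from a set to a neighboring set of the same level. Define
$$M_i:=x_i^{e_i},\qquad N_i:=x_{(\tau,g,k+1)}\prod_{j\in Z_i}x_j,\qquad Q_i:=M_i-c_iN_i,$$
where the first factor of $N_i$ is omitted if $k=s_\tau$. The signs $c_i=\pm1$ are chosen below. We call $M_i$ and $N_i$ the *sides* of row $i$. They are coprime, and $N_i$ is squarefree. Let $\rho_i\in\mathbb Z^n$ be the exponent vector of $N_i/M_i$.

The following properties hold for all choices of bits.

- **(Z1)** We have $\bigl||Z_i|-2d\bigr|\le1$ if $k<s_\tau$, and $|Z_i|=3d$ if $k=s_\tau$.
- **(Z2)** If $i\ne l$ then $|Z_i\cap Z_l|\le5$. Indeed, the parts given by the sets $O_{\tau,k}$ share at most one element, and each of $Z_i,Z_l$ has at most two further elements.
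- **(Z3)** A light index of type $1-\tau$ lies in exactly $2d$ sets of type $\tau$ at each level $k<s_\tau$, and in $3d-1$ at level $s_\tau$. It lies in one other set, namely the last one of its own chain.
- **(Z4)** The graph with an arrow $i\to j$ whenever $x_j\mid N_i$ is strongly connected. Since $p$ is prime, so is its restriction to the light indices.

### 2.2. The Relation between the Rows

For $i=(\tau,g,k)$ put
$$\lambda_i:=\frac{3^{-k}}{e-3^{-s_\tau}}.$$

**Lemma 2.1.**

*a. We have $\sum_i\lambda_i\rho_i=0$. In particular, $\sum_{l:\,j\in Z_l}\lambda_l=e\lambda_j$ for every light $j$.*

*b. No nonempty proper subsum of the latter sum is an integer multiple of $\lambda_j$.*

*c. The matrix with rows $\rho_i$ has corank one, and its kernel contains a positive rational vector $a$.*

*d. For suitable signs $c_i$, the map $Q$ has nonzero complex zeroes but no nonzero real zero. Every nonzero complex zero has all its coordinates nonzero.*

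*Proof.* The heavy coordinates of $\sum\lambda_i\rho_i$ vanish because $\lambda$ is divided by $3$ at each level. Let $j$ be light of type $1-\tau$. By (Z3), the rows of type $\tau$ contribute
$$\frac{2d\sum_{k<s_\tau}3^{-k}+(3d-1)3^{-s_\tau}}{e-3^{-s_\tau}}=1$$
to coordinate $j$. The chain of $j$ contributes $\lambda_j(3^{-s_{1-\tau}}-e)=-1$. This proves (a).

For (b), replace the subsum by its complement if necessary, so that it involves only rows of type $\tau$. Suppose that it equals $q\lambda_j$ with $0<q<e$, and put $K_\tau:=e3^{s_\tau}-1$. Then $qK_\tau/K_{1-\tau}\in\mathbb Z[1/3]$. Both $K_0$ and $K_1=3K_0+2$ are prime to $3$, and their greatest common divisor is $2$. So $K_{1-\tau}$ divides $2q$, which is impossible for large $s$.

The matrix in (c) is irreducible and has nonnegative off-diagonal entries. Part (c) therefore follows from (a) and the Perron–Frobenius theorem.

We turn to (d). If $Q(x)=0$ and $x_i\neq0$, then $N_i(x)\ne0$. By (Z4), all coordinates of $x$ are then nonzero, and the equations read $x^{\rho_i}=c_i$.

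Let $\lambda^*$ be the primitive integer multiple of $\lambda$, and let $\mu^\tau$ be the indicator vector of the rows of type $\tau$. Since $d$ is odd, (Z3) gives $\sum_i\mu^\tau_i\rho_i\in2\mathbb Z^n$. One of $\mu^0,\mu^1$, say $\mu$, is linearly independent of $\lambda^*$ modulo $2$. Choose the signs so that
$$\prod_i c_i^{\lambda_i^*}=1,\qquad \prod_i c_i^{\mu_i}=-1. \tag{2}$$
By the first condition, $\rho_i\mapsto c_i$ defines a character of the lattice spanned by the $\rho_i$. It extends to a homomorphism $\mathbb Z^n\to\mathbb C^*$, which gives a complex zero. At a nonzero real zero, $\prod_i x^{\mu_i\rho_i}$ would be a square equal to $-1$. ∎

We use these signs from now on. We give $x_j$ the weight $a_j$, normalized so that the largest weight of a light variable is $1$. Then $Q_i$ is homogeneous of weight $D_i=e_ia_i$. By homogeneity, each nonzero complex zero lies on a curve of zeroes through the origin. This proves Theorem A(a).

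### 2.3. Estimates on the Weights

We identify each chain $\kappa$ with its light index. The vector $\sum_k3^{-k}\rho_{(\kappa,k)}$ has no heavy coordinate. Let $A$ be the $2p\times2p$ matrix with these vectors as rows. By Perron–Frobenius, its kernel is spanned by the vector $t$ of light weights, and its left kernel by $(\lambda_\kappa)$.

**Lemma 2.2.** *For large $s$ and all choices of bits, light weights lie in $[1-\frac1{10d},1]$ and heavy weights lie in $[d-1,d+1]$.*

*Proof.* Write $A=e(\Pi+E-\mathrm{Id})$, where $\Pi$ corresponds to all bits equal to $0$. The matrix $\Pi$ is stochastic, and each row of $E$ has $\ell^1$ norm at most $3^{-s/2}$. The stationary distribution $\pi$ of $\Pi$ is proportional to $(\lambda_\kappa)$, so $\pi_\kappa\ge1/(4p)$. Since $t-\Pi t=Et$,
$$\sum_{\kappa,\kappa'}\pi_\kappa\Pi_{\kappa\kappa'}(t_\kappa-t_{\kappa'})^2=2\sum_\kappa\pi_\kappa t_\kappa(Et)_\kappa\le2\cdot3^{-s/2}.$$
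An arrow between light indices has $\Pi_{\kappa\kappa'}\ge1/e$. By (Z4), any two light weights therefore differ by at most $2p\,(8pe\,3^{-s/2})^{1/2}$, which tends to $0$.

The bound on heavy weights follows from $3a_i=\operatorname{wt}(N_i)$ and (Z1), by descending induction on the level. ∎

### 2.4. Short Relations between the Weights

A vector $b\in\mathbb Z^n$ is *short* if $\|b\|_1\le200d$ and its heavy coordinates have absolute values summing to at most $12$. A chain is *involved* in $b$ if it carries a nonzero heavy coordinate of $b$. The bits serve to exclude accidental short relations.

**Lemma 2.3.** *For large $s$, the bits can be chosen so that every short $b$ with $a\cdot b=0$ has the form $b=\sum_i y_i\rho_i$ with $y\in\mathbb Q^n$, where $y$ vanishes on all chains that are not involved, and vanishes at some level on each chain.*

*Proof.* Choose the bits of levels in $[s/2,s)$ uniformly and independently. Fix a short vector $b$. There is an interval $L\subseteq[s/2,s)$ of at least $s/30$ levels at which $b$ has no nonzero coordinate. On each chain $\kappa$, define $y$ by
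$$y_{(\kappa,k)}=0\quad(k\in L),\qquad y_{(\kappa,k-1)}-3y_{(\kappa,k)}=b_{(\kappa,k)}\quad(1\le k\le s_\tau). \tag{3}$$
Then $y$ vanishes on the chains that are not involved. The vector $b':=b-\sum y_i\rho_i$ has only light coordinates. It has $O(s)$ nonzero coordinates, hence fewer than $p$. It does not depend on the bits of levels in $L$, and $a\cdot b=t\cdot b'$.

Condition on the bits of levels outside $L$, and suppose that $b'\ne0$. Put $\sigma_\kappa:=\sum_{k\in L}3^{-k}\epsilon_{\kappa,k}$. For $\kappa=(\tau,g)$, write $\kappa^-:=(\tau,g-1)$ and $\hat\kappa:=(1-\tau,g)$. With $\mathbf e_\kappa$ denoting the basis vectors,
$$A=A(\sigma)=A(0)+\sum_\kappa\sigma_\kappa(\mathbf e_{\kappa^-}-\mathbf e_\kappa)\,\mathbf e_{\hat\kappa}^{T}.$$
This matrix is singular for all real $\sigma$, since $(\lambda_\kappa)$ stays in its left kernel. Let $t(\sigma)$ be a fixed column of its adjugate. It is a polynomial of degree less than $2p$ satisfying $A(\sigma)t(\sigma)=0$. For every choice of bits, it is a nonzero multiple of the vector of light weights.

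We claim that $b'\cdot t(\sigma)$ is not the zero polynomial. Suppose that it is. Evaluating at $\sigma=0$ shows that $b'=\mu A(0)$ for some row vector $\mu$. Differentiating $A(\sigma)t(\sigma)=0$ at $0$ then gives
$$0=b'\cdot\frac{\partial t}{\partial\sigma_\kappa}(0)=(\mu_\kappa-\mu_{\kappa^-})\,t_{\hat\kappa}(0).$$
So $\mu$ is constant on each type. By (Z3), so is $b'=\mu A(0)$. As $b'$ has fewer than $p$ nonzero coordinates, it vanishes, a contradiction.

The $\sigma_\kappa$ are independent and uniform on a set of at least $2^{s/30}$ values. A nonzero polynomial of degree $D$ vanishes at a uniform point of a grid $S^N$ with probability at most $D/|S|$ [22]. Hence the event that $a\cdot b=0$ and $b'\ne0$ has probability at most $2p\,2^{-s/30}$. There are at most $(2n+1)^{200d}$ short vectors, a number polynomial in $s$. The union bound concludes the proof. ∎

We fix such bits.

**Lemma 2.4.** *In Lemma 2.3, the vector $y$ is integral. If $y_i\ne0$, then $b_j=y_i$ for all but at most $2\cdot10^4$ indices $j\in Z_i$. If $b$ has only light coordinates, then $b=0$.*

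*Proof.* The last assertion holds because no chain is involved. In general, let $Y:=\max|y_i|$. At most $12$ chains are involved, so (3) gives $\|y\|_1\le18Y+6$. If a light index $j$ does not belong to an involved chain, then
$$b_j=\sum_{l:\,j\in Z_l}y_l. \tag{4}$$
Take $i$ with $|y_i|=Y$, and sum $|b_j|$ over those $j\in Z_i$ to which (4) applies. By (Z1) and (Z2),
$$(2d-13)\,Y\le200d+5\|y\|_1.$$
It follows that $Y\le101$ and $\|y\|_1\le2000$.

By (3), the entries of $y$ lie in $\mathbb Z[1/3]$. Once an entry is non-integral, the $3$-adic valuation strictly decreases at each later level of its chain. So if $y$ is not integral, its least valuation is negative and is attained only at last rows of involved chains. Let $i$ be such a row. By (Z2), some $j\in Z_i$ satisfies (4) and lies in the set $Z_l$ of no other such row. Then $b_j$ is not an integer, a contradiction.

Thus $y$ has at most $2000$ nonzero entries. The second assertion now follows from (4) and (Z2). ∎

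## 3. Reduction to One Variable

We now check the hypotheses of Proposition 1.1. Informally, a perturbation can keep a curve of zeroes only if terms of equal deficit cancel each other. We first list these coincidences, and then show that each of them is obstructed at a higher order.

Say that a monomial *covers* $Z_l$ if it is divisible by all but at most $10^5$ of the variables $x_j$ with $j\in Z_l$. Let $(i,u)$ be a term. By Lemma 2.2, $\operatorname{wt}(u)<3d+3$. So $u$ has at most three heavy factors and degree at most $4d$. Moreover:

- **(W)** The monomial $u$ cannot cover two different sets $Z_l$. It cannot be divisible by the square of a monomial covering one. It cannot both cover one and be divisible by some $x_j^{e_j-1}$.

Indeed, each of these would force $\operatorname{wt}(u)\ge4d-3\cdot10^5$. Note also that $M_i\nmid u$. We write $u_j$ for the exponent of $x_j$ in $u$.

### 3.1. Terms of Equal Deficit

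**Lemma 3.1.** *Let $\delta$ be the deficit of some term.*

*a. If all terms of deficit $\delta$ lie in one row, then they are proportional modulo $\mathcal T$.*

*b. Otherwise, there is a Laurent monomial $v$ of weight $-\delta$ such that the terms of deficit $\delta$ are exactly the pairs $(i,Sv)$, where $S$ is a side of row $i$ divisible by the denominator of $v$.*

*In case (b), either the denominator is a single heavy variable, or it is a product of at most five distinct light variables. In the second event the numerator is a product of at most five light variables.*

*Proof.* Let $(i,u)$ and $(i',u')$ be distinct terms of deficit $\delta$. The exponent vector $b$ of $uM_{i'}/(u'M_i)$ is short and $a\cdot b=0$. Write $b=\sum y_l\rho_l$ as in Lemma 2.4.

If $y_l>0$, then $u$ is divisible by the $y_l$th power of a monomial covering $Z_l$. By (W), there is at most one such *positive row*, and its coefficient is $1$. Likewise there is at most one *negative row*. Its coefficient is $-1$, and $u'$ covers its set.

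Suppose that there is a positive row $l\ne i$. Then $-u'_l\le b_l\le-e_l$, so $M_l\mid u'$. By (W) there is no negative row, and $b=\rho_l$. Hence $b_i\ge0$. Since $u_i<e_i$, this forces $i=i'$. Symmetrically, a negative row $l\neq i'$ forces $b=-\rho_l$ and $i=i'$.

Assume that $i=i'$. Row $i$ is neither positive nor negative, since otherwise $M_i$ would divide $u'$ or $u$. So $b=\pm\rho_l$ with $l\ne i$. Then $u-c_lu'$ is, up to sign, a monomial multiple of $Q_l$. This proves (a).

Assume that $i\ne i'$. Only $i$ can be positive and only $i'$ can be negative. Therefore $u/S=u'/S'=:v$ for some sides $S$ and $S'$ of these two rows. The denominator of $v$ divides both $S$ and $S'$. A heavy variable $x_j$ occurs only in $M_j$ and in one other side, there with exponent one. Together with (Z2), this gives the stated form of the denominator. The claim on the numerator follows from $\operatorname{wt}(v)<0$ and Lemma 2.2.

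If $S=M_i$, then $x_i^{e_i-1}\mid u$. If $S=N_i$, then $u$ covers $Z_i$. By (W), the side $S$ is therefore determined by $(i,u)$. So $v$ is the same for all terms of deficit $\delta$. Conversely, each side divisible by the denominator of $v$ gives such a term. ∎

When $v$ involves only light variables, we call $\delta$ a *light deficit*.

We define $\mathcal N$ by keeping some of the terms of each deficit.

- In case (a), keep one term.
- In case (b) with a heavy denominator, there are two terms. Keep one.
- If $v=u_0/x_j$ with $x_j$ light, discard the term of one row $l$ with $j\in Z_l$, and keep the others. Choose $l$ so that $x_l=u_0$ whenever this is possible.
- If the denominator of $v$ has several variables, keep all the terms.

When $v=u_0/x_j$, the element $u_0\,\partial Q/\partial x_j$ of $\mathcal T$ involves every term of deficit $\delta$ with a nonzero coefficient. Hence $\mathcal V=\mathcal T+\mathcal N$. Only light deficits keep more than one term.

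### 3.2. Multiples of a Light Deficit

Put $J:=2e+2$.

**Lemma 3.2.** *Let $\delta$ be a light deficit with Laurent monomial $v$, and let $2\le q\le J$.*

*a. If $q\delta$ is a sum of light deficits, each at least $\delta$, then they all equal $\delta$.*

*b. If $(i,u)$ has deficit $q\delta$, then the denominator of $v$ is $x_i$ and $q\le e+1$. Moreover, either $u=M_iv^q$, or $v=x_l/x_i$ and $u=M_iv^qN_l/M_l$.*

*Proof.* In (a), let $v_1,\dots,v_h$ be the Laurent monomials of the summands. Then $h\le q$. The exponent vector of $v^q/(v_1\cdots v_h)$ is short, has weight zero and has only light coordinates. It vanishes by Lemma 2.4. A variable in the denominator of $v$ has exponent $-q$ in $v^q$, and exponent at least $-1$ in each of $v_1,\dots,v_h$. So $h=q$, which proves (a).

In (b), the exponent vector $b$ of $u/(M_iv^q)$ is short and has weight zero. It has at most six negative coordinates, so there is no negative row. By (W), either $b=0$ or $b=\rho_l$ for a single $l$. Thus
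$$u=M_iv^q\qquad\text{or}\qquad u=M_iv^qN_l/M_l.$$
Since $N_l$ is squarefree and $q\ge2$, the denominator of $v$ can only be $x_i$. For the same reason $l\ne i$, and $q\le e+1$.

The numerator of $v$ is lighter than $x_i$, so it is $1$ or a single variable. In the second case it must cancel $M_l$, so it is $x_l$. ∎

### 3.3. The Obstruction

**Proposition 3.3.** *For every nonzero $P\in\mathcal N$, the map $Q+P$ has finitely many complex zeroes.*

*Proof.* Multiply the weights by a common denominator, so that they become integers. This does not affect the statements of Lemmas 3.1 and 3.2. Replace $\lambda$ by $\lambda^*$. Write $P_{i,u}$ for the coefficients of $P$, and $\delta(i,u)$ for the deficits.

*Step 1: a function of one variable.* Suppose that the zero set is infinite, hence unbounded. Write an unbounded sequence of zeroes as $x_j=z^{-a_j}X_j$, with $z\to0$ and $\max|X_j|=1$. Along a subsequence, $X$ tends to a nonzero zero $w$ of $Q$. All coordinates of $w$ are nonzero.

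Put $X_j=w_j(1+\xi_j)$ and fix an index $o$. After multiplying $z$ by a complex number close to $1$, we may assume that $\xi_o=0$. The equations become
$$E_i(z,\xi):=Q_i(X)+\sum_uP_{i,u}\,z^{\delta(i,u)}u(X)=0. \tag{5}$$
The linear part of $Q_i(X)$ in $\xi$ is $-M_i(w)\,\rho_i\cdot\xi$. The matrix $(\rho_i)$ has corank one, with positive left and right kernel vectors. So its minors of size $n-1$ are nonzero.

We are thus in the situation of embedding dimension one. The equations with $i\ne o$ determine an analytic function $\xi(z)$ with $\xi(0)=0$. The function $E_o(z,\xi(z))$ has zeroes accumulating at $0$, so it vanishes identically. Hence $\xi(z)$ solves all of (5).

*Step 2: the exponents that occur.* Let $\Sigma$ be the additive monoid generated by the deficits of the terms occurring in $P$. The implicit function is analytic in the quantities $P_{i,u}z^{\delta(i,u)}$. So $\xi(z)$ has all its exponents in $\Sigma$.

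Let $\sigma\in\Sigma\setminus\{0\}$ be indecomposable, that is, not a sum of two nonzero elements. Multiply (5) by $\lambda_i/M_i(w)$, sum over $i$, and take the coefficient of $z^\sigma$. By Lemma 2.1(a),
$$\sum_{\delta(i,u)=\sigma}\lambda_iP_{i,u}\frac{u(w)}{M_i(w)}=0.$$
At least one term of $P$ has deficit $\sigma$, so at least two do. Therefore $\sigma$ is a light deficit.

Let $\delta$ be the least nonzero element of $\Sigma$, and let $v$ be its Laurent monomial. By Lemma 3.2(a), if $q\le J$ and $q\delta=\sigma+\sigma'$ in $\Sigma$, then $\sigma$ and $\sigma'$ are multiples of $\delta$. Consequently there is a ring homomorphism from the series with exponents in $\Sigma$ onto $\mathbb C[T]/(T^{J+1})$. It sends $z^{q\delta}$ to $T^q$ for $q\le J$, and all other powers of $z$ to $0$.

Apply it to (5). Let $V$ be the image of $z^\delta v(X)$. Then $V=v(w)T+O(T^2)$, so $V$ generates the target ring. By Lemma 2.1(a) and (2), we also have the identity
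$$\prod_i\bigl(c_iN_i(X)/M_i(X)\bigr)^{\lambda_i}=1. \tag{6}$$

*Step 3: several variables in the denominator of $v$.* By Lemmas 3.1 and 3.2(b), every equation now reads
$$M_i(X)=c_iN_i(X)(1+\beta_iV),$$
where the $\beta_i$ are real and not all zero. By (6), $\prod(1+\beta_iV)^{\lambda_i}=1$. The coefficient of $V^2$ in the logarithm gives $\sum\lambda_i\beta_i^2=0$, a contradiction.

*Step 4: a single variable $x_j$ in the denominator.* The rows $i\ne j$ have the same form as in Step 3. Here $\beta_i=0$ unless $j\in Z_i$, and $\beta_i=0$ in the row whose term was discarded.

If $v=x_l/x_j$, our choice of the discarded term ensures that $\beta_l=0$. In that case $N_l(X)/M_l(X)=c_l$. By Lemma 3.2(b), row $j$ therefore reads
$$c_jN_j(X)=M_j(X)\prod_{h=1}^{e+1}(1+\alpha_hV),$$
where the $\alpha_h$ are complex and the product has real coefficients. Identity (6) becomes
$$\prod_h(1+\alpha_hV)^{\lambda_j}\equiv\prod_{i:\,j\in Z_i}(1+\beta_iV)^{\lambda_i}\pmod{V^{J+1}}.$$

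Let $[\alpha]$ denote the unit mass at $\alpha$, and consider the measures
$$\nu_1:=\lambda_j\sum_h[\alpha_h],\qquad \nu_2:=\lambda_j[0]+\sum_{i:\,j\in Z_i}\lambda_i[\beta_i].$$
They have the same total mass by Lemma 2.1(a). Taking logarithms shows that they have the same moments up to order $J=2e+2$.

Let $\Phi(y):=\prod_h(y-\alpha_h)$, which is a real polynomial. Then $\int\Phi^2\,d\nu_2=\int\Phi^2\,d\nu_1=0$. Since $\nu_2$ is a positive measure on $\mathbb R$, it is supported on the roots of $\Phi$. There are at most $e+1$ roots, so the equality of moments gives $\nu_1=\nu_2$.

For $\beta\ne0$, the sum of the $\lambda_i$ with $\beta_i=\beta$ is thus an integer multiple of $\lambda_j$. This sum omits the discarded row, so it is empty by Lemma 2.1(b). Hence all $\beta_i$ vanish, and then all $\alpha_h$ vanish. So $P$ has no term of deficit $\delta$, a contradiction. ∎

### 3.4. Proof of Theorem A

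Part (a) was proved in Section 2.2. Part (b) follows from Propositions 1.1 and 3.3.

For (c), let $j>\deg Q$ and put $f_j:=Q+\varepsilon_j(x_1^j,\dots,x_n^j)$, with $\varepsilon_j>0$ so small that $\|f_j-Q\|_{C^k}<\varepsilon$. The forms of highest degree of $f_j$ vanish together only at the origin. So $f_j$ has finitely many complex zeroes. By (b), $r^+(f_j)\le R$.

Let $w$ be a nonzero zero of $Q$. Along the curve $(y^{a_i}w_i)_i$, we have $f_j=O(y^{j\min a_i})$ as $y\to0^+$. On the other hand, $x_1^{m(f_j)}$ belongs to the local ideal generated by $f_j$. Hence $m(f_j)\,a_1\ge j\min a_i$, and $m(f_j)\to\infty$. ∎

## 4. Zeroes of Index Zero

The notation of Sections 2 and 3 is no longer in force. Let $n$ be large and even, and put
$$H:=\{\pm1\}^n,\qquad D:=n+5,\qquad g:=(x_1^2-x_n^2,\dots,x_{n-1}^2-x_n^2).$$
Let $B$ be the closed ball of radius $\sqrt n$ centered at $0$. The curve $g=0$ meets $\partial B$ transversally at the points of $H$.

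A smoothing of this curve joins the points of $H$ in pairs. A last equation $\varphi$ must vanish on every arc whose two ends receive opposite signs. We shall see that, after a generic modification of $g$, few pairings can occur, and that one $\varphi$ changes sign often on all of them.

### 4.1. Reduction to Polynomial Perturbations

**Lemma 4.1.** *Let $f$ be a real polynomial map whose local algebra at $0$ is spanned by monomials of degree at most $D$. Let $F_\nu\to f$ in $C^\infty$ near $0$. Then, along a subsequence and on a fixed neighborhood of $0$, we have $F_\nu=U_\nu\cdot(f+P_\nu)$. Here the $U_\nu$ are smooth invertible matrices, and the $P_\nu$ are polynomial maps of degree at most $D$ that tend to $0$.*

*Proof.* We may assume that $\|F_\nu-f\|_{C^\nu}\le2^{-\nu^2}$. Let $\chi$ be a smooth function supported in $(3/4,3/2)$ with $\chi(1)=1$. The map
$$S(x,t):=\sum_\nu2^\nu\chi(2^\nu t)\,(F_\nu-f)(x)$$
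is smooth, and $f+tS=F_\nu$ at $t=2^{-\nu}$.

Let $P$ range over the polynomial maps of degree at most $D$. Consider the ring of smooth germs in $(x,t,P)$, modulo the components of $f+P$. By Malgrange's preparation theorem [18], it is generated over the smooth germs in $(t,P)$ by any family that spans the local algebra of $f$. Hence
$$S(x,t)=V(x,t,P)\,(f+P)(x)+W(t,P)(x),$$
where $V$ is a smooth matrix and $W(t,P)$ is a polynomial map of degree at most $D$ with smooth coefficients.

Solve $P=tW(t,P)$ by the implicit function theorem. The solution satisfies $P(0)=0$ and $f+tS=(\mathrm{Id}+tV)(f+P(t))$. ∎

### 4.2. Counting the Matchings

Let $\mathcal P$ be the space of real polynomial maps $\mathbb R^n\to\mathbb R^{n-1}$ of degree at most $D$, with the Euclidean norm on coefficients. Write $\mathcal P=\mathcal P_1\oplus\mathcal P_2$, where $\mathcal P_1$ consists of the affine maps and $\mathcal P_2$ of the maps of order at least two at $0$.

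Fix $\eta>0$ so small that, for $\|P\|<\eta$, the curve $g+P=0$ meets $\partial B$ transversally at $2^n$ points close to those of $H$. Call such a $P$ *regular* if $0$ is a regular value of $g+P$ on $B$. The arcs of the curve then define a perfect matching of $H$. This matching is locally constant on the open semialgebraic set of regular $P$.

**Lemma 4.2.** *There are a set $\mathcal M$ of at most $\exp(O(n^3\log n))$ perfect matchings of $H$, and a sequence $\theta_\nu\to0$ in $\mathcal P_2$, such that every regular $P$ close enough to $\theta_\nu$ has its matching in $\mathcal M$.*

*Proof.* Let $U_M$ be the set of regular $P$ with matching $M$. It is semialgebraic. By Hardt's triviality theorem [2, Theorem 9.3.2], $\mathcal P_2$ has a finite semialgebraic partition over whose pieces the projection $\mathcal P\to\mathcal P_2$ is a topological product, compatibly with all the sets $U_M$ and with the subset $\mathcal P_2$.

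Let $\theta$ be interior to a piece, with $\|\theta\|<\eta$. If $\theta$ lies in the closure of $U_M$, the product structure shows that $U_M$ meets $\theta+\mathcal P_1$. It therefore suffices to count the matchings that occur on this affine space, which has dimension less than $n^2$.

Consider the complex variety of triples $(L,x,\mu)$, with $L$ an affine map, defined by
$$(g+\theta+L)(x)=0,\qquad \sum_i\mu_i\nabla(g+\theta+L)_i(x)=0,\qquad \sum_i\mu_i^2=1.$$
By the Bézout inequality [14], it has degree at most $D^{2n}$, and so does the closure of its projection to $L$. By Sard's theorem, applied to the constant part of $L$, this projection is not dense. So there is a nonzero real polynomial $\Delta$ of degree at most $D^{2n}$ such that $\theta+L$ is regular whenever $\Delta(L)\ne0$ and $\|\theta+L\|<\eta$.

The complement of a real hypersurface of degree $q$ in $\mathbb R^N$ has at most $(O(q))^N$ components [24]. Apply this to $\Delta(L)\,(\eta^2-\|\theta+L\|^2)$. Since the sets $U_M$ are open, at most $\exp(O(n^3\log n))$ of them meet $\theta+\mathcal P_1$.

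Finally, take a sequence of such points $\theta$ tending to $0$, and pass to a subsequence on which the set of matchings is constant. ∎

### 4.3. The Last Equation

**Lemma 4.3.** *There is an absolute constant $c_1>0$ with the following property. For large $n$, some real form $\varphi$ of degree $7$ vanishes nowhere on $H$ and takes opposite signs on at least $c_12^n/\sqrt n$ pairs of every matching in $\mathcal M$.*

*Proof.* Let $N:=\binom n7$ and
$$\varphi(x):=N^{-1/2}\sum_{|S|=7}\gamma_S\prod_{i\in S}x_i,$$
where the $\gamma_S$ are independent standard Gaussian variables. Almost surely $\varphi$ has no zero on $H$.

Let $s\ne s'$ be points of $H$. Let $\pi$ be the proportion of sets $S$ that contain an odd number of the coordinates where $s$ and $s'$ differ. If $s'=-s$, then $\pi=1$. Otherwise, pick one coordinate where they differ and one where they agree. Exchanging these two reverses the parity of every $S$ that contains exactly one of them. So
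$$\pi\ge\frac{7(n-7)}{n(n-1)}\ge\frac1n.$$
The variables $U:=(\varphi(s)+\varphi(s'))/2$ and $V:=(\varphi(s)-\varphi(s'))/2$ are independent centered Gaussians, with variances $1-\pi$ and $\pi$.

Define $\psi(u,v):=\min(1,\sqrt n|u|,\sqrt n|v|)$ if $uv<0$, and $\psi(u,v):=0$ otherwise. If $|U|\le1/\sqrt n$ and $|V|\ge2/\sqrt n$, then $\psi(\varphi(s),\varphi(s'))=1$. This event has probability at least $c_0/\sqrt n$, for an absolute constant $c_0>0$. For a matching $M$, put
$$X_M:=2^{1-n}\sum_{\{s,s'\}\in M}\psi(\varphi(s),\varphi(s')).$$
Then $\mathbb E X_M\ge c_0/\sqrt n$.

The function $\psi$ is $\sqrt n$-Lipschitz in each argument, and the monomials of $\varphi$ are orthonormal on $H$. By the Cauchy–Schwarz inequality, $X_M$ is a $2\sqrt{n/N}$-Lipschitz function of $\gamma$.

An $\ell$-Lipschitz function of a standard Gaussian vector falls $t$ below its mean with probability at most $\exp(-t^2/(2\ell^2))$ [5, Theorem 5.6]. Hence
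$$\Pr\Bigl(X_M<\frac{c_0}{2\sqrt n}\Bigr)\le\exp\Bigl(-\frac{c_0^2N}{32n^2}\Bigr)=\exp(-\Omega(n^5)).$$
A union bound over $\mathcal M$ proves the lemma with $c_1=c_0/4$. ∎

### 4.4. Proof of Theorem B

Let $f:=(g+\theta_\nu,\varphi)$, with $\nu$ large. Since $\varphi$ has no zero on $H$, the homogeneous map $(g,\varphi)$ vanishes only at the origin of $\mathbb C^n$. The same then holds for the initial forms of $f$, which have degrees $2,\dots,2,7$. Hence $m(f)=7\cdot2^{n-1}$, and the local algebra is spanned by the monomials of degree at most $(n-1)+6=D$. By Rouché's theorem, $f$ has no other zero in $B$.

The maps $f$ and $(g,\varphi)$ are close on $\partial B$, so they have the same index. The antipodal map preserves orientation because $n$ is even. It changes $(g,\varphi)$ into $(g,-\varphi)$, which has the opposite index. Hence $\operatorname{ind}(f)=0$.

By Lemma 4.1, it suffices to count the zeroes in $B$ of small perturbations of $f$ of degree at most $D$ whose real zeroes in $B$ are simple. Adding a small generic constant to the first $n-1$ components does not change this count, and makes the perturbation of $g$ regular. By Lemma 4.2, its matching belongs to $\mathcal M$.

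At the end labeled $s\in H$, the last component has the sign of $\varphi(s)$. By Lemma 4.3, it therefore vanishes on at least $c_12^n/\sqrt n$ disjoint arcs. Since $n\le\log_2m(f)$, the theorem follows. ∎

Existence tests based on the topological degree, such as those discussed in [16], cannot detect any of these real zeroes when they are applied to a real ball containing the whole cluster.
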